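# A short convergence proof for the singular value half thresholding algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value half thresholding (SVHT) algorithm of Peng, Zhang and Yi minimizes $f(X)+\lambda\|X\|_p^p$, where $f$ is bounded below and has an $L_f$-Lipschitz gradient. Their main theorem states that every accumulation point of the iterates is a first-order stationary point, provided that $0<p\le 1/2$, the proximal parameter satisfies $L\ge L_f$, and the smoothing parameters decrease to zero. We give a short, elementary proof of this theorem. The proof compares the iterates with a fixed low-rank matrix and reduces stationarity to differentiating a quadratic function. It needs no auxiliary variables, thresholding formula, subdifferential calculus or asymptotic regularity. Two scalar examples show that asymptotic regularity, on which the original proof relies, can fail when $L=L_f$, and that the theorem does not extend to any $p\in(1/2,1)$.

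**Keywords** Low-rank matrix optimization; $\ell_p$ regularization; singular value half thresholding algorithm; first-order stationary point

**MSC(2010)** 90C26 · 90C46

## 1 Introduction

This paper concerns the problem

$$\min_{X\in\mathbb R^{m\times n}} F(X):=f(X)+\lambda\|X\|_p^p, \tag{1.1}$$

where $\lambda>0$, $0<p<1$, and $\|X\|_p^p=\sum_i\sigma_i^p(X)$ is the sum of the $p$-th powers of the singular values of $X$. The function $f$ is assumed throughout to be bounded below and differentiable, with

$$\|\nabla f(X)-\nabla f(Y)\|_F\le L_f\|X-Y\|_F,\qquad \forall X,Y\in\mathbb R^{m\times n}.$$

The penalty in (1.1) is a nonconvex, non-Lipschitz substitute for the rank. Reweighted methods replace it at each iteration by a weighted sum that is easier to handle. The sum may be linear in the singular values [4,6,10] or quadratic [1,7]. Peng, Zhang and Yi [8] use a weighted sum of square roots, which leads to the SVHT algorithm. Their main result [8, Theorem 3.5] is that, for $p\le 1/2$, $L\ge L_f$ and smoothing parameters decreasing to zero, all accumulation points of this algorithm are stationary.

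The proof in [8] is the only one we know of, and it has three stages. First, descent is obtained from an auxiliary function of the matrix and the weights, built with a conjugate exponent as in Lu's analysis of the vector case [5]. Second, descent is used to show that $X^{k+1}-X^k\to0$. Third, the subproblem is passed to the limit, and an optimality condition for a nonsmooth function of singular values is invoked. The second stage requires $L>L_f$. The third is delicate, since some weights tend to infinity when $p<1/2$ and the limit point is rank deficient.

Our proof replaces the first stage by a tangent-line inequality and omits the second. In place of the third, we evaluate the subproblem at a fixed matrix whose rows lie in the row space of the accumulation point. The unbounded weights then appear only in nonpositive terms, which can be discarded. What remains is bounded above by a quadratic function, and the vanishing of its gradient is the stationarity condition. This proves the theorem as stated, including the case $L=L_f$.

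The ingredients have well-known sources. Descent by a tangent-line inequality is standard for reweighted methods; see, e.g., [4]. Comparison with a fixed test point is the argument of Razaviyayn, Hong and Luo [9, Theorem 1]. Their theorem assumes a fixed objective and a jointly continuous surrogate, so it does not apply directly here. Our quadratic bound is a form of the one-sided majorant used in reweighted least squares [1,7]; see [3] for a recent account. Our contribution is to combine these ideas on a subspace where the limiting weights are finite.

Section 2 fixes notation and records two inequalities. Section 3 states the algorithm and proves the theorem. Section 4 contains the two examples, and Section 5 concludes.

## 2 Preliminaries

We assume $n\le m$, transposing if necessary, and write $\langle X,Y\rangle=\operatorname{tr}(Y^\top X)$. The singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)\ge0$ are continuous functions of $X$. A *compact SVD* of a matrix $X$ of rank $r$ is a factorization

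$$X=U\Sigma V^\top,\qquad \Sigma=\operatorname{Diag}(\sigma_1(X),\dots,\sigma_r(X)),$$

where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns. The following notion is that of [6] and [8, Definition 2.5].

**Definition 2.1** *A matrix $X^*$ of rank $r$ is a first-order stationary point of problem (1.1) if it has a compact SVD $U\Sigma V^\top$ for which*

$$U^\top\nabla f(X^*)V+\lambda p\,\Sigma^{p-1}=0. \tag{2.1}$$

Equation (2.1) is an identity between $r\times r$ matrices, and it is vacuous when $r=0$.

Our first inequality expresses the concavity of $t\mapsto t^\theta$:

$$b^\theta-a^\theta\le\theta a^{\theta-1}(b-a),\qquad a>0,\quad b\ge0,\quad 0<\theta\le1. \tag{2.2}$$

The second is a weighted form of Schur's classical theorem that the eigenvalues of a symmetric matrix majorize its diagonal (see [2, Section 4.3]). We include its proof.

**Lemma 2.2** *Let $Z\in\mathbb R^{m\times r}$, $r\le m$, have columns $z_1,\dots,z_r$, and let $w_1\le\dots\le w_r$. Then*

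$$\sum_{i=1}^r w_i\sigma_i^2(Z)\le\sum_{i=1}^r w_i\|z_i\|_2^2 .$$

*Proof* Let $Z_j$ consist of the first $j$ columns of $Z$. Since $Z_jZ_j^\top\preceq ZZ^\top$, the min-max formula for eigenvalues gives $\sigma_i(Z_j)\le\sigma_i(Z)$ for $i\le j$. Hence

$$d_j:=\sum_{i=1}^j\big(\sigma_i^2(Z)-\|z_i\|_2^2\big)=\sum_{i=1}^j\big(\sigma_i^2(Z)-\sigma_i^2(Z_j)\big)\ge0,$$

and $d_r=0$. Summation by parts yields

$$\sum_{i=1}^r w_i\big(\sigma_i^2(Z)-\|z_i\|_2^2\big)=\sum_{j=1}^{r-1}(w_j-w_{j+1})d_j\le0. \qquad\square$$

## 3 The SVHT algorithm for problem (1.1)

### 3.1 Scheme of the algorithm

We state Algorithm 1 of [8] with a constant subtracted from the objective of each subproblem. This does not change the iterates.

**Algorithm 1** (SVHT)

- **Initialize:** Take $X^0\in\mathbb R^{m\times n}$, a parameter $L$, and positive vectors $\epsilon^k\in\mathbb R^n$ with $\epsilon^{k+1}\le\epsilon^k$ componentwise.
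- **Iterate:** For $k=0,1,\dots$, put $s_i^k=\big(\sigma_i^{1/2}(X^k)+\epsilon_i^k\big)^{2p-1}$, and let $X^{k+1}$ be any global minimizer of

$$D_k(Y):=\langle\nabla f(X^k),Y-X^k\rangle+\frac L2\|Y-X^k\|_F^2+2\lambda p\sum_{i=1}^n s_i^k\big(\sigma_i^{1/2}(Y)-\sigma_i^{1/2}(X^k)\big). \tag{3.1}$$

For $L>0$ a minimizer exists, because $D_k$ is continuous and coercive. When $s_1^k\le\dots\le s_n^k$, one can be computed by half thresholding [8, Lemma 2.4]. We use neither that formula nor any ordering of the weights $s_i^k$.

### 3.2 Convergence analysis

As in [8], we follow the smoothed objective values

$$F_k:=f(X^k)+\lambda\sum_{i=1}^n\big(\sigma_i^{1/2}(X^k)+\epsilon_i^k\big)^{2p}.$$

**Lemma 3.1** *Let $p\in(0,1/2]$ and $L\ge L_f$, and let $\{X^k\}$ be generated by Algorithm 1. For every $k$ and every $Y\in\mathbb R^{m\times n}$,*

$$F_{k+1}-F_k+\frac{L-L_f}{2}\|X^{k+1}-X^k\|_F^2\le D_k(Y). \tag{3.2}$$

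*Moreover, $\{F_k\}$ is non-increasing and convergent, and*

$$\liminf_{k\to\infty}D_k(Y)\ge0\qquad\text{for every fixed }Y. \tag{3.3}$$

*Proof* The Lipschitz continuity of $\nabla f$ gives

$$f(X^{k+1})-f(X^k)\le\langle\nabla f(X^k),X^{k+1}-X^k\rangle+\frac{L_f}2\|X^{k+1}-X^k\|_F^2 .$$

By (2.2) with $\theta=2p$, together with $\epsilon_i^{k+1}\le\epsilon_i^k$,

$$\big(\sigma_i^{1/2}(X^{k+1})+\epsilon_i^{k+1}\big)^{2p}-\big(\sigma_i^{1/2}(X^k)+\epsilon_i^k\big)^{2p}\le2p\,s_i^k\big(\sigma_i^{1/2}(X^{k+1})-\sigma_i^{1/2}(X^k)\big).$$

Multiply these $n$ inequalities by $\lambda$ and add them to the first. This bounds the left side of (3.2) by $D_k(X^{k+1})$, which is at most $D_k(Y)$.

Since $D_k(X^k)=0$, the choice $Y=X^k$ shows that $\{F_k\}$ is non-increasing. It is bounded below by $\inf f$, so it converges. Thus $F_{k+1}-F_k\to0$, and (3.2) implies (3.3). $\square$

**Theorem 3.2** ([8, Theorem 3.5]) *Let $p\in(0,1/2]$, $\lambda>0$ and $L\ge L_f$. Let $\{X^k\}$ be generated by Algorithm 1 with $\epsilon^k\to0$. Then every accumulation point $X^*$ of $\{X^k\}$ is a first-order stationary point of problem (1.1). In fact, if $X^*\ne0$, every compact SVD $X^*=U\Sigma V^\top$ satisfies*

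$$\nabla f(X^*)V+\lambda p\,U\Sigma^{p-1}=0. \tag{3.4}$$

*Proof* The zero matrix is stationary, so let $r=\operatorname{rank}(X^*)\ge1$. Write $\sigma_i=\sigma_i(X^*)$ and $G=\nabla f(X^*)$, and let $X^{k_j}\to X^*$.

Fix $Z\in\mathbb R^{m\times r}$ and take $Y=ZV^\top$. Then $\sigma_i(Y)=\sigma_i(Z)$ for $i\le r$, and $\sigma_i(Y)=0$ for $i>r$. The terms of (3.1) with $i>r$ are therefore nonpositive, and deleting them can only increase $D_k(Y)$. For $i\le r$ we have $\sigma_i>0$, so $s_i^{k_j}\to\sigma_i^{p-1/2}$. Since $Y-X^*=(Z-U\Sigma)V^\top$, applying (3.3) along $\{k_j\}$ gives

$$0\le\langle GV,Z-U\Sigma\rangle+\frac L2\|Z-U\Sigma\|_F^2+2\lambda p\sum_{i=1}^r\sigma_i^{p-1/2}\big(\sigma_i^{1/2}(Z)-\sigma_i^{1/2}\big). \tag{3.5}$$

By (2.2) with $\theta=1/4$, $a=\sigma_i^2$ and $b=\sigma_i^2(Z)$,

$$\sigma_i^{1/2}(Z)-\sigma_i^{1/2}\le\tfrac14\,\sigma_i^{-3/2}\big(\sigma_i^2(Z)-\sigma_i^2\big).$$

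Insert this in (3.5), and apply Lemma 2.2 with the non-decreasing weights $w_i=\sigma_i^{p-2}$. We obtain

$$0\le q(Z):=\langle GV,Z-U\Sigma\rangle+\frac L2\|Z-U\Sigma\|_F^2+\frac{\lambda p}2\sum_{i=1}^r\sigma_i^{p-2}\big(\|z_i\|_2^2-\sigma_i^2\big).$$

The quadratic function $q$ is thus nonnegative on all of $\mathbb R^{m\times r}$. It vanishes at $U\Sigma$, whose $i$-th column has norm $\sigma_i$. Hence

$$0=\nabla q(U\Sigma)=GV+\lambda p\,U\Sigma^{p-1}.$$

This is (3.4), and multiplying on the left by $U^\top$ gives (2.1). $\square$

The other convergence statements of [8, Theorem 3.4] were not needed above, but they also follow from Lemma 3.1. The second one requires $L>L_f$, as Example 4.1 shows.

**Corollary 3.3** *Under the hypotheses of Theorem 3.2, the following hold.*

(i) *The sequence $\{X^k\}$ is bounded, and $F_k\to F(X^*)$ for every accumulation point $X^*$.*

(ii) *If $L>L_f$, then $\sum_k\|X^{k+1}-X^k\|_F^2<\infty$. In particular, $X^{k+1}-X^k\to0$.*

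*Proof* Boundedness follows from $\lambda\sigma_1^p(X^k)\le F_k-\inf f\le F_0-\inf f$. If $X^{k_j}\to X^*$, then $F_{k_j}\to F(X^*)$ by continuity, and this identifies the limit of $\{F_k\}$. For (ii), put $Y=X^k$ in (3.2) and sum over $k$. $\square$

## 4 Examples

In both examples $m=n=1$. For $x>0$, condition (2.1) then reads $f'(x)+\lambda p\,x^{p-1}=0$.

### 4.1 The case $L=L_f$

The first example shows that Theorem 3.2, at its stated strength, cannot be proved through $X^{k+1}-X^k\to0$.

**Example 4.1** Let $p=1/2$, $\lambda=1$, $f(x)=\frac12(x-\frac32)^2$ and $L=L_f=1$. Then $s^k=1$ and $D_k(y)=F(y)-F(x^k)$. We have $F(y)>9/8$ for $y<0$, and

$$F(u^2)-\tfrac98=\tfrac12\,u(u-1)^2(u+2),\qquad u\ge0.$$

Every subproblem therefore has the solution set $\{0,1\}$, and Algorithm 1 may generate $0,1,0,1,\dots$. Both accumulation points are stationary, but $|x^{k+1}-x^k|=1$ for all $k$. Thus [8, Theorem 3.4(ii)] can fail when $L=L_f$.

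### 4.2 The case $p>1/2$

Convergence for $p\in(1/2,1)$ is observed numerically in [8]. The second example shows that Theorem 3.2 nevertheless fails in this range, even with $L>L_f$.

**Example 4.2** Let $p\in(1/2,1)$ and $f(x)=\frac12(x-1)^2$, so that $L_f=1$. Take any $L\ge1$, and set $\lambda=2L^2$ and $x^0=0$. Let $\epsilon^k\downarrow0$, with $\epsilon^0$ so small that $4pL(\epsilon^0)^{2p-1}\le1/(8L^2)$. The iterate $x^{k+1}$ minimizes

$$g_k(y)=\tfrac12(y-b_k)^2+c_k|y|^{1/2},\qquad b_k=x^k+\frac{1-x^k}{L},\qquad c_k=4pL\,s^k .$$

If $x^k\in[0,1]$, then $b_k\in(0,1]$, and every minimizer of $g_k$ lies in $[0,b_k]$. We consider two cases.

If $x^k=0$, then $b_k=1/L$ and $c_k=4pL(\epsilon^k)^{2p-1}\le1/(8L^2)$. From $g_k(x^{k+1})\le g_k(b_k)\le c_k$ we get

$$|x^{k+1}-1/L|\le\sqrt{2c_k}\le\frac1{2L},$$

so $x^{k+1}\in[1/(2L),1]$.

If $x^k\in[1/(2L),1]$, then $s^k\ge(x^k)^{p-1/2}\ge x^k\ge1/(2L)$, so $c_k\ge2p>1$. For $0<y\le1$,

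$$g_k(y)-g_k(0)=\tfrac12y^2-b_ky+c_k\sqrt y>0,$$

so $x^{k+1}=0$.

The two cases alternate. Hence $x^{2j}=0$ for all $j$, and $x^{2j+1}\to1/L$ because $c_{2j}\to0$. The accumulation point $1/L$ is not stationary, since

$$f'(1/L)+\lambda p\,(1/L)^{p-1}=\frac1L-1+2pL^{3-p}>0 .$$

## 5 Conclusion

We have reproved the stationarity theorem for the SVHT algorithm under its original hypotheses: $0<p\le1/2$, $L\ge L_f$, and smoothing parameters decreasing to zero. The proof uses one descent estimate, one family of low-rank test matrices and the gradient of a quadratic function. Because it never requires consecutive iterates to be close, it covers $L=L_f$, where they need not be. Example 4.2 shows that the range of $p$ cannot be enlarged without further assumptions.

## References

1. Fornasier, M., Rauhut, H., Ward, R.: Low-rank matrix recovery via iteratively reweighted least squares minimization. SIAM J. Optim., 21, 1614-1640 (2011)
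2. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)
3. Kümmerle, C., Masak, T., Stöger, D.: Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765 (2026)
4. Lu, C., Tang, J., Yan, S., Lin, Z.: Nonconvex nonsmooth low-rank minimization via iteratively reweighted nuclear norm. arXiv:1510.06895 (2015)
5. Lu, Z.: Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming. Math. Program., 147, 277-307 (2014)
6. Lu, Z., Zhang, Y., Lu, J.: $\ell_p$ regularized low-rank approximation via iterative reweighted singular value minimization. Comput. Optim. Appl., 68, 619-642 (2017)
7. Mohan, K., Fazel, M.: Iterative reweighted algorithms for matrix rank minimization. J. Mach. Learn. Res., 13, 3441-3473 (2012)
8. Peng, D., Zhang, X., Yi, S.: Singular value half thresholding algorithm for $\ell_p$ regularized matrix optimization problems. Preprint dated July 28, 2022, Optimization Online (2023)
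9. Razaviyayn, M., Hong, M., Luo, Z.-Q.: A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM J. Optim., 23(2), 1126-1153 (2013)
10. Wang, H., Wang, Y., Yang, X.: Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713 (2024)
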